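\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cn}{\mathbb{C}^n}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{Nonconvex phase synchronization at every noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum likelihood estimation of $n$ phases from their pairwise differences, under Gaussian noise of level $\sigma$, is a nonconvex quadratic program. Existing guarantees for solving it require $\sigma\ll\sqrt n$. We show that it can be solved to any fixed relative accuracy at every noise level. For each $\varepsilon>0$, one algorithm reaches $1-\varepsilon$ times the optimal value with high probability, using $O(\log n)$ matrix-vector products and no knowledge of $\sigma$. We also identify the limit of the optimal value. The main step is to prove that the underlying spin glass, whose spins live on the circle, has no overlap gap in any external field.
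\end{abstract}

\section{Introduction}

Phase synchronization asks for an unknown vector $z$ in
\[
\Cn_1=\{x\in\Cn:|x_1|=\cdots=|x_n|=1\},
\]
given the Hermitian matrix of measurements
\[
C=zz^*+\sigma W.
\]
The entries $W_{ij}$, $i<j$, are independent circular complex Gaussians with $\E|W_{ij}|^2=1$, and $W_{ii}=0$. The maximum likelihood estimator (MLE) solves
\begin{align}
\max_{x\in\Cn_1} f(x)=x^*Cx. \tag{P}\label{eq:P}
\end{align}

For general $C$, this problem is hard even to approximate. When $C\succeq0$, semidefinite programming achieves the ratio $\pi/4$~\cite{ZH}, and any larger ratio is NP-hard~\cite{BRS}. Gaussian instances with small noise are much easier. Boumal~\cite{Bou} proved that the generalized power method solves~\eqref{eq:P} for $\sigma=O(n^{1/6})$, and Zhong and Boumal~\cite{ZB} reached $\sigma=O(\sqrt{n/\log n})$. Both proofs establish optimality through a dual certificate. In the experiments of~\cite{Bou}, that certificate disappears before $\sigma$ reaches $\sqrt n$. This leaves open whether the optimal value remains within reach when the noise is as strong as the signal, or stronger. Our main result says that it does.

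\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is a randomized algorithm with the following properties. Its only input is $C$. It computes $O_\varepsilon(\log n)$ products of $C$ with a vector and runs in time $O_\varepsilon(n^2\log n)$. For every sequence of noise levels $\sigma=\sigma_n\geq0$ and of signals $z$, its output $x\in\Cn_1$ satisfies
\[
f(x)\geq(1-\varepsilon)\max_{\Cn_1}f
\]
with probability tending to one as $n\to\infty$.
\end{theorem}

Time is counted in real arithmetic. The algorithm uses finitely many constants and scalar functions, which depend on $\varepsilon$ only. If $\sigma\ll\sqrt n$, any good estimator of $z$ is nearly optimal. The content of the theorem is thus the regime where
\[
\lambda=\sqrt n/\sigma
\]
stays bounded. There, we prove near-optimality by matching an asymptotic upper bound, which we now describe.

Identify $\mathbb C$ with $\R^2$. Given a nondecreasing function $\gamma\colon[0,1)\to[0,\infty)$, a function $g\colon\R^2\to\R$ and a real number $h$ (the \emph{field}), the Parisi equation and functional are
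\begin{gather}
\partial_t\Phi+\tfrac12\big(\Delta\Phi+\gamma(t)|\nabla\Phi|^2\big)=0,\qquad \Phi(1,\cdot)=g,\label{eq:pde}\\
P_g(\gamma,h)=\Phi(0,h)-\tfrac12\int_0^1t\gamma(t)\,dt.\nonumber
\end{gather}
Let $\calE(h)$ be the infimum of $P_g(\gamma,h)$ over step functions $\gamma$, for $g(y)=|y|$.

\begin{theorem}\label{thm:value}
Fix $\lambda>0$ and let $\Lambda=\sqrt2\lambda$. Then, in probability,
\[
\lim_{n\to\infty}\frac{1}{\sqrt2\,\sigma n^{3/2}}\max_{\Cn_1}f=\mathrm{OPT}(\Lambda):=\max_{h\geq0}\Big\{\calE(h)-\frac{h^2}{2\Lambda}\Big\}.
\]
\end{theorem}

Message passing can reach such a value if the optimal $\gamma$ has no \emph{gap}, that is, no flat piece between two points of increase. Proving this property is the main difficulty. We work with a smoothed problem. For $0<\alpha\leq1$, let $g_\alpha(y)=\sqrt{\alpha^2+|y|^2}$. Let $\calG_\alpha$ be the set of functions $\gamma(t)=\mu([0,t])/\alpha$, where $\mu$ is a probability measure on $[0,1]$, and set
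\[
\calE_\alpha(h)=\min_{\gamma\in\calG_\alpha}P_{g_\alpha}(\gamma,h).
\]

\begin{theorem}\label{thm:nogap}
Let $\mathcal K\subset(0,\infty)$ be compact. For all sufficiently small $\alpha$, all $h\in\mathcal K\cup\{0\}$ and every minimizer $\gamma\in\calG_\alpha$ of $P_{g_\alpha}(\cdot,h)$, the support of $\mu$ is an interval $[q_0,q_1]$, with $q_0\leq q_1$.
\end{theorem}

\subsection*{Related work}

Tightness of the semidefinite relaxation of~\eqref{eq:P} under small noise goes back to Bandeira et al.~\cite{BBS}. The generalized power method is analyzed in~\cite{Bou,LYS,ZB}, and McRae~\cite{McR} gives conditions on the certificate which make the landscape benign. For $\sigma\ll\sqrt n$, Gao and Zhang~\cite{GZ} show that the MLE and the power method are minimax optimal. For bounded $\lambda$, the literature concentrates on estimating $z$. It includes the predictions of Javanmard et al.~\cite{JMR}, the message passing method of Perry et al.~\cite{PWBM} and the analysis of the Bayes estimator by Yang et al.~\cite{YWF}. These works do not show how to optimize $f$ in that regime.

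Our method descends from algorithms for spin glasses with spins $\pm1$. Following Subag~\cite{Sub}, Montanari~\cite{Mon} optimized the Sherrington--Kirkpatrick (SK) model by incremental message passing, assuming that there is no gap; see also~\cite{AMS}. Sellke~\cite{Sel} allowed a known external field, under the same kind of assumption, by first running Bolthausen's iteration~\cite{Bol}. Section~\ref{sec:algo} adapts these ideas. In our setting the field points along the unknown $z$, so the algorithm has to produce it from the data.

For the SK model, gaps were excluded by Zhou~\cite{Zho} near the critical temperature, by Lopatto~\cite{Lop} at all positive temperatures, and by Chen~\cite{Che26} at zero temperature. Lopatto has also treated a nonzero field, as reported in~\cite[\S1.4]{Pei}. These are the results closest to Theorem~\ref{thm:nogap}. We share with~\cite{Zho,Lop} the strategy of studying a function $\Gamma'$ on a hypothetical gap, and with~\cite{Lop} the factorization of a density into a backward and a forward part. The argument of~\cite{Lop} uses the fact that the integrand of $\Gamma''$ changes sign at most once, from negative to positive. On the circle, that integrand is negative both near the origin and near infinity. We rely instead on a monotone quantity for the planar equation (Lemma~\ref{lem:shape}) and on an explicit algebraic inequality (Lemma~\ref{lem:algebra}).

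\subsection*{Notation}

For $y,y'\in\mathbb C$ we write $y\cdot y'=\Re\{\bar yy'\}$. The Euclidean norm of a tensor is $|\cdot|$. The letter $G$ denotes a standard Gaussian in $\R^2$, so that $\E|G|^2=2$, or a vector of independent such variables. The modified Bessel functions are $I_0$ and $I_1$. Functions on $\mathbb C$ act on vectors entry-wise. We rescale the problem as
\[
J=\sqrt{2/n}\,W,\qquad Y=\frac{\sqrt2}{\sigma\sqrt n}C=\frac\Lambda nzz^*+J,\qquad H(x)=\frac{x^*Yx}{2n}=\frac{f(x)}{\sqrt2\,\sigma n^{3/2}}.
\]
Recall that $\opnorm J\to2\sqrt2$.

\section{The variational upper bound}\label{sec:upper}

On an interval where $\gamma$ is a positive constant, $e^{\gamma\Phi}$ solves the backward heat equation. This defines $\Phi$ for step functions. For our terminal conditions, $\Phi(t,\cdot)$ is nonnegative, radial, convex and $1$-Lipschitz. Moreover, $\Phi$ is monotone in $g$, and changing $\gamma$ to $\gamma'$ changes it by at most $\frac12\|\gamma-\gamma'\|_{L^1}$. For $g=g_\alpha$ and $\gamma\in\calG_\alpha$, Duhamel's formula bounds each spatial derivative of positive order in terms of $\alpha$. Hence $\Phi$ and these derivatives extend continuously to the $L^1$-compact set $\calG_\alpha$, and minimizers exist. These facts are standard, and their proofs do not depend on the dimension; see~\cite{AC,JT}.

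The functions $\calE_\alpha$ and $\calE$ are even and $1$-Lipschitz. Since $0\leq g_\alpha-|\cdot|\leq\alpha$, we have $\calE_\alpha\to\calE$ locally uniformly as $\alpha\to0$.

\begin{lemma}\label{lem:upper}
For fixed $\Lambda\geq0$, $\max_{\Cn_1}H\leq\mathrm{OPT}(\Lambda)+o(1)$ with probability tending to one.
\end{lemma}
\begin{proof}
We use Guerra's bound~\cite{Gue} for vector spins, in the form of~\cite[Prop.~2.1]{Che23}. It concerns a product measure on unit balls and a Gaussian Hamiltonian with covariance $n\Xi(R)$, where $R$ is the overlap matrix. The function $\Xi$ must be smooth, convex, zero at $0$ and invariant under transposition, and $\Xi,\nabla\Xi$ must be nondecreasing on positive semidefinite matrices. The free energy, corrected by half the variance of the Hamiltonian, is then asymptotically at most the Parisi functional of any increasing matrix path.

Let $\theta>0$ be an inverse temperature. After adding an independent Gaussian which does not depend on $x$, the Hamiltonian $\frac\theta2x^*Jx$ has covariance $\theta^2|x^*x'|^2/(2n)$. Thus
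\[
\Xi(R)=\tfrac{\theta^2}2\big[(R_{11}+R_{22})^2+(R_{12}-R_{21})^2\big].
\]
The hypotheses hold, and the correction is a constant. Fix a step function $\gamma<\theta$. Take the path $\frac12q(\cdot)\mathrm{Id}$, where $q$ is the quantile function of the probability measure on $[0,1]$ with distribution function $\gamma/\theta$ on $[0,1)$. The bound reads
\[
\limsup_{n\to\infty}\frac1{\theta n}\E\log\int_{\Cn_1}e^{\theta(\frac12x^*Jx+h\Re\{z^*x\})}dx\leq P_g(\gamma,h),\qquad g(y)=\frac{\log I_0(\theta|y|)}\theta\leq|y|,
\]
where $dx$ is the uniform probability measure. Restrict each angle to within $1/\theta$ of a maximizer and let $\theta\to\infty$. We obtain
\[
\limsup_{n\to\infty}\tfrac1n\E\max_{x\in\Cn_1}\big(\tfrac12x^*Jx+h|z^*x|\big)\leq\calE(h),
\]
where invariance under a global phase allows the modulus. Finally, $\frac\Lambda2m^2=\max_{0\leq h\leq\Lambda}(hm-\frac{h^2}{2\Lambda})$ for $m=|z^*x|/n$. Gaussian concentration and a finite net of values of $h$ conclude the proof.
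\end{proof}

From now on, $g=g_\alpha$ and $\gamma\in\calG_\alpha$. With $B$ a planar Brownian motion, define
\[
dX_t=\gamma(t)\nabla\Phi(t,X_t)\,dt+dB_t,\quad X_0=h,\qquad M_t=\nabla\Phi(t,X_t),\qquad\Gamma(t)=\E|M_t|^2.
\]
The generator $\calL=\partial_t+\frac12\Delta+\gamma\nabla\Phi\cdot\nabla$ annihilates $\nabla\Phi$. Hence $M$ is a martingale in the unit disk, $M_0$ is real, and
\begin{align}
dM_t=\nabla^2\Phi(t,X_t)\,dB_t,\qquad\Gamma'(t)=\E|\nabla^2\Phi(t,X_t)|^2.\label{eq:Gammaprime}
\end{align}
The next lemma lists the consequences of optimality. Part (a) is classical for spins $\pm1$~\cite{JT}. The martingale comparison in part (d) follows~\cite{AC,Mou}.

\begin{lemma}\label{lem:opt}
Let $\gamma$ attain $\calE_\alpha(h)$, and let $q_0$ and $q_1$ be the smallest and largest points of $\operatorname{supp}\mu$. Then:
\begin{enumerate}
\item[(a)] each $q\in\operatorname{supp}\mu$ satisfies $q<1$, $\Gamma(q)=q$ and $\Gamma'(q)\leq1$;
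\item[(b)] $1-q_1\leq4\alpha^{1/4}$;
\item[(c)] $\calE_\alpha(h)\leq hM_0+\E[M_{q_1}\cdot B_{q_1}]+7\alpha^{1/4}$;
\item[(d)] $\calE_\alpha(h')\geq\calE_\alpha(h)+(h'-h)M_0$ for all real $h'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Linearizing~\eqref{eq:pde} in $\gamma$ gives the first-order condition
\begin{align}
\int_0^1(\gamma'-\gamma)(\Gamma(t)-t)\,dt\geq0\qquad\text{for all }\gamma'\in\calG_\alpha.\label{eq:foc}
\end{align}
Thus each $q\in\operatorname{supp}\mu$ minimizes $q\mapsto\int_q^1(\Gamma(t)-t)\,dt$ on $[0,1]$. Since $\Gamma(0)\geq0$ and $\Gamma(1)<1$, part (a) follows.

Comparing $q_1$ with $1$ gives $\int_{q_1}^1(1-\Gamma)\geq\frac12(1-q_1)^2$. On $[q_1,1)$ we have $\gamma=1/\alpha$. Bounding $g$ below by linear functions yields $\Phi(q_1,y)\geq|y|+\frac{1-q_1}{2\alpha}$. By It\^o's formula,
\[
\E|X_{q_1}|+\frac1{2\alpha}\int_{q_1}^1(1+\Gamma)\leq\E g(X_1)\leq\E|X_{q_1}|+\alpha+\sqrt2+\frac1\alpha\int_{q_1}^1\E|M_t|\,dt.
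\]
Hence $\int_{q_1}^1\E(1-|M_t|)^2dt\leq6\alpha$, so $\int_{q_1}^1(1-\Gamma)\leq2\sqrt{6\alpha}$. This proves (b).

For (c), It\^o's formula gives $\Phi(0,h)=\E g(X_1)-\frac12\int\gamma\Gamma$. Also, $g(X_1)\leq\alpha+X_1\cdot M_1$. Therefore
\[
\calE_\alpha(h)\leq\alpha+hM_0+\E[M_1\cdot B_1]+\tfrac12\int_0^1\gamma(\Gamma-t)\,dt.
\]
The integral is nonpositive by~\eqref{eq:foc} with $\gamma'=0$. By Cauchy--Schwarz, the increments of $M$ and $B$ after $q_1$ contribute at most $\sqrt2(1-q_1)$.

For (d), let $\Phi'$ be the solution for $\gamma'\in\calG_\alpha$, and let $X'_t=h'+B_t+\int_0^t\gamma'M$. It\^o's formula and completing a square give $\Phi'(0,h')\geq\E g(X_1')-\frac12\int\gamma'\Gamma$. By convexity, $g(X_1')\geq g(X_1)+M_1\cdot(X_1'-X_1)$. Hence
\[
P_g(\gamma',h')\geq P_g(\gamma,h)+(h'-h)M_0+\tfrac12\int_0^1(\gamma'-\gamma)(\Gamma-t)\,dt,
\]
and we conclude with~\eqref{eq:foc}.
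\end{proof}

\section{About the absence of gaps}\label{sec:gap}

By Lemma~\ref{lem:opt}(a), $\Gamma'$ has mean one on a gap and is at most one at both ends. We will show that $\Gamma'$ is strictly convex on a gap, which is incompatible with these facts. This requires control of the shape of $\Phi$ and of the law of $X_t$.

View $\Phi(t,\cdot)$ as a function of $r=|y|$. On functions of $r$, primes denote $\partial_r$, and $D=r\partial_r$. Let
\[
u=\Phi',\qquad p=u/r,\qquad c=u',\qquad\beta=-p',\qquad\kappa=-c'.
\]
The eigenvalues of $\nabla^2\Phi$ are $c$ and $p$, and $r\beta=p-c$. We also use the ratios
\[
\xi=c/p,\qquad s=1-\xi,\qquad k=\kappa/\beta,
\]
and the reference curve $k_0=\xi(3+\frac32s)$.

\begin{lemma}\label{lem:shape}
For all $\gamma\in\calG_\alpha$, $t\in[0,1]$ and $r>0$, we have $0<\xi<1$ and
\begin{gather}
-1<k\leq\min\big\{\tfrac92\xi,\ k_0+\tfrac1{500}\big\},\label{eq:k}\\
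r^2\leq(1-t+\alpha^2)\,(k+1)s/\xi.\label{eq:r}
\end{gather}
\end{lemma}
\begin{proof}
Let $\omega=\beta/r$, $\chi=(\kappa+\beta)/r$ and $N=\chi/c$. The key claim is that $N$ is nonincreasing in $r$.

Put $\tau=1-t$ and $\calD_d=\partial_\tau-\frac12(\partial_r^2+\frac{d-1}r\partial_r)-\gamma u\partial_r$. On radial functions in $\R^d$, this is a heat operator with bounded smooth drift. Differentiating~\eqref{eq:pde} gives
\begin{align}
\calD_4p&=\gamma p^2,&\calD_6\omega&=\gamma(3p+c)\omega,\nonumber\\
\calD_4c&=\gamma c^2+\chi,&\calD_4\chi&=\gamma(p+3c)\chi+2\gamma\beta^2.\label{eq:system}
\end{align}
At $\tau=0$ we have $\omega=g^{-3}$, $c=\alpha^2g^{-3}$ and $N=\alpha^{-2}+3g^{-2}$. By the Feynman--Kac formula, $\omega$, $\chi$ and $c$ remain larger than a positive multiple of $(1+r)^{-3}$. Thus $0<\xi<1$ and $k>-1$. Combined with Lemma~\ref{lem:decay} in Appendix~\ref{app:decay}, these bounds show that $N$ and $1/N$ are bounded, and that the $l$th derivatives of $N$ and of $\log c$ are $O((1+r)^{-l})$ for $l\geq1$. This justifies the maximum principles below.

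From~\eqref{eq:system},
\begin{align}
\Big(\calD_4-\frac{c'}c\partial_r\Big)N=-N^2+\gamma(p+2c)N+2\gamma\beta^2/c.\label{eq:N}
\end{align}
The last two terms are nonnegative, so $N\geq1/(\tau+\alpha^2)$. Since $r^2N=(k+1)s/\xi$, this proves~\eqref{eq:r}.

The definitions give
\begin{align}
D\beta=(k-2)\beta,\qquad D\xi=-s(k-\xi),\qquad Dk=(k+1)\Big(3-\frac k\xi+\frac{DN}N\Big).\label{eq:ode}
\end{align}
Also, $(\xi,k)\to(1,3)$ as $r\to0$. Suppose that, at some time, $DN/N\leq\frac1{30}$ for all $r$. Then, wherever $k=\frac92\xi$,
\[
D(k-\tfrac92\xi)\leq-\tfrac32+9\xi-\tfrac{63}4\xi^2+\tfrac{11}{60}\leq-\tfrac3{14}+\tfrac{11}{60}<0.
\]
Hence $k<\frac92\xi$ for all $r$ at that time.

Now differentiate~\eqref{eq:N}. The function $N'/r$ solves a linear parabolic equation in $\R^6$, with bounded drift and potential, and with source
\[
\frac\gamma r\big[N(p+2c)'+2(\beta^2/c)'\big]=\frac{\gamma\beta^2}{r^2c}\Big[\frac{2k}\xi-9-k-2k^2\Big].
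\]
The source is nonpositive when $-1<k\leq\frac92\xi$, and $N'\leq0$ at $\tau=0$. Therefore, as long as $\sup_rDN/N$ stays at most $\frac1{30}$, it is in fact at most $0$. This supremum is continuous in $\tau$, by~\eqref{eq:N} and the decay estimates. The claim follows for all $\tau$, and so does $k\leq\frac92\xi$.

It remains to compare $k$ with $K=k_0+\frac1{500}$. By~\eqref{eq:ode} and the claim, wherever $k=K$,
\begin{align*}
-D(k-K)&\geq(K+1)(K/\xi-3)-(\tfrac92-3\xi)s(K-\xi)\\
&\geq\tfrac32s(1-3\xi)(1-3\xi+\xi^2)+\tfrac1{500}\big(1/\xi+6\xi-3\xi^2\big).
\end{align*}
The first term is negative only for $\frac13<\xi<0.382$, where it is at least $-\xi^4/4>-0.006$. The second is at least $\frac4{500}$. The sum is positive, so $k$ cannot reach $K$ from below.
\end{proof}

We turn to the law of $X_t$. Let $\rho(r)$ be the average of its density over the circle of radius $r$.

\begin{lemma}\label{lem:density}
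If $\gamma$ is constant near $t\in(0,1)$, then
\[
D\log\rho\leq\gamma ru+\frac{h^2/2-t}{t^2}\,r^2.
\]
\end{lemma}
\begin{proof}
Let $Z=h+B$. By Girsanov's theorem and~\eqref{eq:pde}, the law of $X$ on $[0,t]$ has density $\exp(\int_0^t\gamma\,d\Phi(t',Z_{t'}))$ with respect to that of $Z$. Integrating by parts,
\[
\rho(r)\propto e^{\gamma(t)\Phi(t,r)}\,e^{-r^2/(2t)}I_0(hr/t)\;\E\Big[e^{-\int_{[0,t]}\Phi(t',|Z_{t'}|)\,d\gamma(t')}\,\Big|\,|Z_t|=r\Big],
\]
where $d\gamma=\mu/\alpha$. The last factor is smooth and positive, and we claim it is nonincreasing in $r$. Up to factors depending on one variable only, the transition density of $|Z|$ over a time $\delta$ is $I_0(r_1r_2/\delta)$. This kernel has monotone likelihood ratios, because $vI_1(v)/I_0(v)$ increases. The backward transition kernels of $|Z|$ are therefore stochastically increasing. Since $\Phi\geq0$ increases with $r$, the claim holds for Riemann sums of the integral, and then for the integral by bounded convergence. Finally, use $I_1(v)/I_0(v)\leq v/2$.
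\end{proof}

The last term in Lemma~\ref{lem:density} has the wrong sign when the field is large. However, a large field pushes $q_0$ very close to $1$, and only radii of order $\sqrt{1-t+\alpha^2}$ will matter. The following lemma, proved in Appendix~\ref{app:field}, quantifies this.

\begin{lemma}\label{lem:field}
In the setting of Theorem~\ref{thm:nogap}, for all sufficiently small $\alpha$ and all $t\in(q_0,1)$,
\[
\frac{h^2/2-t}{t^2}\leq\frac1{40(1-t+\alpha^2)}.
\]
\end{lemma}

Next we compute $\Gamma'''$ on an interval where $\gamma$ is constant. Write $A=\nabla^2\Phi$. Differentiating~\eqref{eq:pde} gives $\calL A=-\gamma A^2$, and then
\begin{align*}
\calL|A|^2&=|\nabla^3\Phi|^2-2\gamma\operatorname{tr}A^3,\\
\calL^2|A|^2&=|\nabla^4\Phi|^2-12\gamma\sum\nolimits_l\operatorname{tr}\big(A(\partial_lA)^2\big)+6\gamma^2\operatorname{tr}A^4.
\end{align*}
At the point $(r,0)$, the nonzero derivatives of orders three and four are, up to permutation,
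\[
\Phi_{111}=-\kappa,\quad\Phi_{122}=-\beta,\quad\Phi_{1111}=-\kappa',\quad\Phi_{1122}=-\beta',\quad\Phi_{2222}=-3\beta/r.
\]
With the two further ratios $j=D\kappa/\beta$ and $\eta=\gamma ru/s$, equation~\eqref{eq:Gammaprime} yields
\begin{gather}
\Gamma'''(t)=2\pi\int_0^\infty\beta^2Q\,\rho\,\frac{dr}r,\label{eq:third}\\
Q=j^2+6(k-2)^2+9-12s(\xi k^2+\xi+2)\eta+6(1+\xi^4)\eta^2.\nonumber
\end{gather}
The integrand can be negative. We will bound it below by the derivative of a nonnegative function, built from
\begin{align*}
T&=-1-6s+4s^2+3\xi^2\eta,\\
\varphi(s,k,\eta)&=2Tk-2.5\,\xi\eta+7.5+25s-44s^2+15s^3.
\end{align*}
We have $Ds=s(k-\xi)$, $Dk=j-k(k-2)$ and $D\eta=\eta(1+2\xi-k)$. Hence $D(\beta^2\varphi)=\beta^2\dot\varphi$, where
\[
\dot\varphi:=2(k-2)\varphi+s(k-\xi)\,\partial_s\varphi+2T\big(j-k(k-2)\big)+\eta(1+2\xi-k)\,\partial_\eta\varphi.
\]
The next statement concerns polynomials in four real variables. It is proved in Appendix~\ref{app:algebra}.

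\begin{lemma}\label{lem:algebra}
Let $0<s<1$, $\xi=1-s$, $\eta\geq0$ and $j\in\R$, and let $k$ satisfy~\eqref{eq:k}. Put $w=0.12s+0.32s^3$. Then:
\begin{enumerate}
\item[(a)] $Q\geq\dot\varphi+(\eta s+w)\varphi$;
\item[(b)] if $Q\leq0$, then $\varphi>0$ and $\xi>0.1$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:nogap}]
Suppose $q<q'$ belong to $\operatorname{supp}\mu$ and $\mu((q,q'))=0$. Fix $t\in(q,q')$, and let $\ell^2=1-t+\alpha^2$ and $r_*^2=13.1\,\ell^2$.

For $r\geq r_*$, Lemma~\ref{lem:shape} gives $(\frac92+1/\xi)(1-\xi)\geq13.1$. Thus $\xi<0.1$, and $Q>0$ by Lemma~\ref{lem:algebra}(b).

For $r\leq r_*$, we claim that $r^2/\ell^2\leq40w$. If $s\geq0.9$, this holds because $40w>13.1$. If $s\leq0.9$, then $1/\xi\leq1+s+10s^2$, and Lemma~\ref{lem:shape} gives
\[
r^2/\ell^2\leq s\big(3+1.5s+1.002(1+s+10s^2)\big)\leq s(4.8+12.8s^2)=40w.
\]
By Lemmas~\ref{lem:density} and~\ref{lem:field}, it follows that $D\log\rho\leq\eta s+w$ on $(0,r_*]$. Consequently,
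\[
D(\beta^2\varphi_+\rho)\leq\beta^2Q\rho\qquad\text{almost everywhere on }(0,r_*].
\]
This is Lemma~\ref{lem:algebra}(a) where $\varphi>0$, and Lemma~\ref{lem:algebra}(b) where $\varphi\leq0$. As $r\to0$, we have $\beta\to0$, while $k$ and $\eta=\gamma p^2/\omega$ stay bounded. So the part of~\eqref{eq:third} over $(0,r_*]$ is nonnegative, and $\Gamma'''(t)>0$.

Thus $\Gamma'$ is strictly convex on $[q,q']$. It is at most one at the endpoints, so $\Gamma(q')-\Gamma(q)<q'-q$. This contradicts Lemma~\ref{lem:opt}(a).
\end{proof}

\section{The message passing method}\label{sec:algo}

Like the generalized power method, our algorithm alternates products by the data matrix with entry-wise maps. It differs in two ways. Each product is corrected by earlier iterates, and the entries move gradually from inside the unit disk to its boundary.

All entry-wise maps in the algorithm commute with rotations, and the law of $W$ is invariant under conjugation by $\operatorname{diag}(z)$. For the analysis, we may therefore take $z=\mathbf 1$.

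We say that finitely many vectors have \emph{limits} $\mathsf a,\mathsf b,\ldots$ if the empirical averages over their entries converge in probability to the corresponding expectations, for all continuous test functions of at most quadratic growth.

\begin{lemma}\label{lem:se}
Let $F_0,F_1,\ldots$ be finitely many smooth Lipschitz maps, and let $\mathbf G$ be a finite collection of standard Gaussian vectors independent of $J$. Define
\[
m^i=F_i(\mathbf G,\zeta^0,\ldots,\zeta^{i-1}),\qquad\zeta^i=Jm^i-\sum_{l<i}b_{il}m^l,\qquad b_{il}=2\,\E\frac{\partial F_i}{\partial\zeta^l},
\]
where the Wirtinger derivative is averaged under the limit law. The limits $\mathsf Z^i$ of the $\zeta^i$ are centered, jointly circular Gaussian and independent of the limit of $\mathbf G$. They satisfy
\[
\E[\bar{\mathsf Z}^l\mathsf Z^i]=2\,\E[\bar{\mathsf m}^l\mathsf m^i],\qquad\tfrac1n(m^l)^*Jm^i\to\E[\bar{\mathsf m}^l\mathsf Z^i+\bar{\mathsf Z}^l\mathsf m^i].
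\]
\end{lemma}
\begin{proof}
Let $U$ have independent real $N(0,1/n)$ entries. The master theorem of~\cite{Yan} covers real vectors built from Gaussian vectors by polynomially bounded entry-wise maps and products with $U$ and $U^\top$. It states that their limits exist and obey the following rule. The limit of $Uv$ is
\[
\widehat{Uv}+\sum_{v'}\mathsf v'\,\E\big[\partial\mathsf v/\partial\widehat{U^\top v'}\big],
\]
summed over the earlier products $U^\top v'$, and symmetrically for $U^\top v$. The families $\widehat{Uv}$ and $\widehat{U^\top v}$ are centered Gaussian, each with covariance $\E[\mathsf v\mathsf v']$. They are independent of each other and of the initial vectors.

Let $a=e^{\mathrm i\pi/4}$. Up to a diagonal matrix of vanishing norm, $J$ has the law of $aU+\bar aU^\top$. Apply the theorem to real and imaginary parts, and set $\mathsf Z^i=a\widehat{Um^i}+\bar a\widehat{U^\top m^i}$. The covariance is as claimed, and $\E[\mathsf Z^l\mathsf Z^i]=0$ because $a^2+\bar a^2=0$. For the same reason, the terms involving $\partial F_i/\partial\bar\zeta^l$ cancel, and the remaining ones sum to $\sum_lb_{il}\mathsf m^l$. The last formula follows by Gaussian integration by parts.
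\end{proof}

Define $\operatorname{field}(m^i)=Ym^i-\sum_{l<i}b_{il}m^l$. Its limit is $\Lambda\E\mathsf m^i+\mathsf Z^i$. The maps $F_i$ may use these vectors in place of the $\zeta^l$: replacing empirical means by their limits causes errors of norm $o(\sqrt n)$, and finitely many Lipschitz steps preserve this. If $m$ is a sum of some of the $m^i$, and $\mathsf Z$ is the sum of the corresponding $\mathsf Z^i$, then
\begin{align}
H(m)\to\tfrac\Lambda2|\E\mathsf m|^2+\E[\mathsf m\cdot\mathsf Z].\label{eq:energy}
\end{align}

Fix $h\geq0$ and a minimizer $\gamma$ for which the support of $\mu$ is an interval $[q_0,q_1]$ and
\begin{align}
h=\Lambda M_0.\label{eq:consistent}
\end{align}
If $h>0$, then $\Gamma(0)>0$, so $q_0>0$. If $h=0$, then $q_0=0$: otherwise $\Gamma$ would be strictly convex on $[0,q_0]$, where $\gamma=0$, and $\Gamma(0)=0$, $\Gamma(q_0)=q_0$ would force $\Gamma'(q_0)>1$.

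In Algorithm~\ref{algo}, the step $\delta$ divides $q_1-q_0$. The deterministic constants $\nu_t>0$ are chosen so that $\E|\mathsf d|^2=\delta$ after each update.

\begin{algorithm}[h]
\caption{Message passing for phase synchronization}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input:} $Y$. \textbf{Parameters:} $\alpha,h,\gamma,K,\delta$.
\If{$h=0$} $y\gets0$
\Else
\State Compute $y$ with limit $h+\sqrt{q_0}\,G$ (Lemma~\ref{lem:init})
\State Repeat $K$ times: $y\gets\operatorname{field}(\nabla\Phi(q_0,y))$
\EndIf
\State $m\gets\nabla\Phi(q_0,y)$, and $d\gets\sqrt{\delta/2}\,G$ with $G$ fresh
\For{$t=q_0,q_0+\delta,\ldots,q_1-\delta$}
\State $b\gets\operatorname{field}(d)$
\State $d\gets\nu_t\,\nabla^2\Phi(t,y)\,b/\sqrt{1+|b|^2}$
\State $m\gets m+d$, and $y\gets y+\delta\gamma(t)\nabla\Phi(t,y)+b$
\EndFor
\State \textbf{Output:} an entry-wise projection $x$ of $m$ to $\Cn_1$
\end{algorithmic}
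\end{algorithm}

\begin{lemma}\label{lem:init}
If $h>0$ satisfies~\eqref{eq:consistent}, then $\lambda>1$. Moreover, $O(\log n)$ products with $Y$ yield a vector whose limit is $h+\sqrt{q_0}\,G$, up to a global phase. The iteration can be continued from that vector as in Lemma~\ref{lem:se}.
\end{lemma}
\begin{proof}
Say that $\mathsf y=a+\sqrt qG$, with $a>0$, has \emph{strength} $\varsigma=a^2/q$. Given $|\mathsf y|$, the mean of $\mathsf y/|\mathsf y|$ is $u_B(a|\mathsf y|/q)$, where $u_B=I_1/I_0$. Let $\Psi(\varsigma)=\E u_B(a|\mathsf y|/q)^2$. For $\mathsf m=v(|\mathsf y|)\mathsf y/|\mathsf y|$ with $v$ real, Cauchy--Schwarz gives
\begin{align}
(\E\mathsf m)^2\leq\Psi(\varsigma)\,\E|\mathsf m|^2,\label{eq:CS}
\end{align}
with equality exactly when $v$ is proportional to $u_B(a\,\cdot/q)$. With this best choice, the next field has strength $\Lambda^2\Psi(\varsigma)$.

The ratio $\Psi(\varsigma)/\varsigma$ decreases strictly from $\frac12$; compare~\cite{YWF}. To see this, define $p,c,\beta$ from $u_B$ as in Section~\ref{sec:gap}. The function $\Psi$ is the function $\Gamma$ for $\Phi=\log I_0(r)-t/2$, $\gamma=1$ and $h=0$, and the density at time $\varsigma$ is proportional to $I_0(r)e^{-r^2/(2\varsigma)}$. Since $c^2+p^2=\operatorname{div}(p^2y)+r^2\beta^2$, integrating by parts in~\eqref{eq:Gammaprime} gives
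\[
\Psi'-\Psi/\varsigma=\E[r^2(\beta^2-p^3)].
\]
We have $p=\sum_l2/(r^2+j_l^2)$, summed over the positive zeros $j_l$ of the Bessel function $J_0$. Hence $\beta/r\leq p^2$. Together with $r\beta=p-c<p$, this gives $\beta^2<p^3$, as needed.

Apply~\eqref{eq:CS} to $M_{q_0}$. The variable $X_{q_0}$ has strength $\varsigma_*=h^2/q_0$, and $\E M_{q_0}=h/\Lambda$, $\E|M_{q_0}|^2=q_0$. The inequality is strict, since $1-u=O(r^{-2})$ by Lemma~\ref{lem:decay}, whereas $1-u_B\sim1/(2r)$. Thus $\Lambda^2\Psi(\varsigma_*)>\varsigma_*$. It follows that $\lambda^2=\Lambda^2/2>1$. It also follows that the iteration $\varsigma\mapsto\Lambda^2\Psi(\varsigma)$ exceeds $\varsigma_*$ after finitely many steps, from any positive start. Rescaling and adding fresh Gaussian noise then gives the required limit.

A positive start is provided by the leading eigenvector $v$ of $Y$, scaled so that $\|v\|^2=n\lambda^2/(\lambda^2-1)$. To fit it into Lemma~\ref{lem:se}, we approximate it by an auxiliary linear iteration, as in~\cite{MV}. Let $m^0=\mathbf 1$ and $m^{i+1}=\zeta^i=Jm^i-2m^{i-1}$, with $m^{-1}=0$. The limits $\mathsf m^i$, $i\geq1$, are independent centered Gaussians with $\E|\mathsf m^i|^2=2^i$. The vectors $v_L=\sum_{i\leq L}\Lambda^{-i}m^i$ satisfy
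\[
Yv_L=\Lambda v_{L+1}+\tfrac2\Lambda v_{L-1}+o(\sqrt n).
\]
So $v_L$ is an eigenvector with eigenvalue $\Lambda+2/\Lambda>2\sqrt2$, up to a residual $O(\lambda^{-L}\sqrt n)$. All eigenvalues of $Y$ except the largest have modulus at most $\opnorm J$. Hence $\|v-v_L\|=O(\lambda^{-L}\sqrt n)$ for a suitable phase of $v$, and $O(\log n)$ power iterations from a Gaussian vector compute $v$ to within $o(\sqrt n)$.

If a later map $F$ depends on the auxiliary iterates only through $v_L$, the corresponding correction terms sum to $\frac2\Lambda\E[\partial F/\partial v_L]\,v_{L-1}$. The algorithm uses $v$ in place of both $v_L$ and $v_{L-1}$, and it uses the limits of the coefficients as $L\to\infty$. The number of later steps and their Lipschitz constants do not depend on $L$. Letting $n\to\infty$ and then $L\to\infty$ therefore transfers Lemma~\ref{lem:se} to the algorithm. The strength of $v$ is $2(\lambda^2-1)>0$.
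\end{proof}

\begin{lemma}\label{lem:perf}
For $K$ large and $\delta$ small, the output of Algorithm~\ref{algo} satisfies, with probability tending to one,
\[
H(x)\geq\calE_\alpha(h)-\tfrac12hM_0-c_\Lambda\alpha^{1/8},
\]
where $c_\Lambda$ depends only on $\Lambda$.
\end{lemma}
\begin{proof}
Consider first the $K$ repeated steps, for $h>0$. By~\eqref{eq:consistent} and $\Gamma(q_0)=q_0$, each of them preserves the limit law $h+\sqrt{q_0}G$. All our maps commute with complex conjugation, so the cross-covariance of two consecutive iterates is $\varrho\,\mathrm{Id}$ for a real $\varrho\in[-q_0,q_0]$. By Lemma~\ref{lem:se}, it evolves by
\[
\varrho\mapsto\psi(\varrho)=\E[\nabla\Phi(q_0,\mathsf y)\cdot\nabla\Phi(q_0,\mathsf y')],
\]
where $\mathsf y,\mathsf y'$ have that cross-covariance. The Hermite expansion shows that $\psi$ is a power series with nonnegative coefficients. It is not affine, because $\nabla\Phi$ is bounded and nonconstant. On $[0,q_0]$ it equals $\Gamma$, so $\psi(0)>0$, $\psi(q_0)=q_0$ and $\psi'(q_0)\leq1$. Strict convexity gives $\varrho<\psi(\varrho)\leq q_0$ on $[0,q_0)$. For $\varrho<0$, the same holds because $\psi(\varrho)\geq\psi(0)-|\varrho|$. Hence $\varrho\to q_0$ as $K\to\infty$.

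Let $\mathsf m_\circ$ be the limit of $m$ on entering the loop, and let $\mathsf Z_\circ$ be the Gaussian part of its field. Gaussian integration by parts gives
\[
\E[\mathsf m_\circ\cdot\mathsf Z_\circ]=\varrho\,\E\Delta\Phi(q_0,X_{q_0})\to\E[M_{q_0}\cdot B_{q_0}].
\]
For $h=0$, both sides vanish.

In the loop, denote the successive limits of $d$ by $\mathsf d_0,\mathsf d_1,\ldots$, and the limit of the field of $\mathsf d_i$ by $\mathsf b_{i+1}$. We claim that each $\mathsf b_{i+1}$ is $N(0,\delta\,\mathrm{Id})$ and independent of all earlier Gaussians. By Lemma~\ref{lem:se}, it suffices that $\mathsf d_i$ be centered and orthogonal to all earlier iterates. This is clear for $i=0$. For $i\geq1$ it follows by induction, since $\mathsf d_i$ is odd in $\mathsf b_i$ and the earlier iterates do not involve $\mathsf b_i$.

The limit of $y$ is therefore the Euler scheme for $X$ on $[q_0,q_1]$, with Brownian increments $\mathsf b_i$. Here we use the absence of gaps. If the loop is not empty, Lemma~\ref{lem:opt}(a) gives $\Gamma(t)=t$ on $[q_0,q_1]$, and so
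\[
\E|\nabla^2\Phi(t,X_t)|^2=1\qquad\text{for all }t\in[q_0,q_1].
\]
As $\delta\to0$, the Euler scheme converges in $L^2$, and thus $\nu_t\to1$ uniformly. By~\eqref{eq:Gammaprime}, the final limit $\mathsf m=\mathsf m_\circ+\sum_{i\geq1}\mathsf d_i$ converges to $M_{q_1}$ in $L^2$.

In~\eqref{eq:energy}, we have $\E\mathsf m=M_0$ and $\mathsf Z=\mathsf Z_\circ+\sum_{i\geq1}\mathsf b_{i+1}$. By independence and oddness,
\[
\E[\mathsf m\cdot\mathsf Z]=\E[\mathsf m_\circ\cdot\mathsf Z_\circ]+\sum_{i\geq2}\E[\mathsf d_i\cdot\mathsf b_i]\to\E[M_{q_0}\cdot B_{q_0}]+\int_{q_0}^{q_1}\E\Delta\Phi(t,X_t)\,dt.
\]
The right-hand side equals $\E[M_{q_1}\cdot B_{q_1}]$. Since $\frac\Lambda2M_0^2=\frac12hM_0$, Lemma~\ref{lem:opt}(c) gives the required bound for $H(m)$. Finally,
\[
\tfrac1n\|x-m\|^2\to\E(1-|\mathsf m|)^2,\qquad\E(1-|M_{q_1}|)^2\leq1-q_1\leq4\alpha^{1/4}.
\]
As $\opnorm Y\leq\Lambda+3$ with high probability, the projection changes $H$ by $O_\Lambda(\alpha^{1/8})$.
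\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Let $h_\alpha\geq0$ maximize $\calE_\alpha(h)-h^2/(2\Lambda)$ over $\R$. By Lemma~\ref{lem:opt}(d),
\[
(h'-h_\alpha)M_0\leq(h'^2-h_\alpha^2)/(2\Lambda)\qquad\text{for all }h'.
\]
Thus $h_\alpha$ satisfies~\eqref{eq:consistent}, and $h_\alpha\leq\Lambda$. Take a sequence $\alpha\to0$ along which $h_\alpha$ converges. If the limit is positive, Theorem~\ref{thm:nogap} applies to $h_\alpha$ for small $\alpha$. If it is zero, replace $h_\alpha$ by $0$. This costs $o(1)$, and both~\eqref{eq:consistent} and Theorem~\ref{thm:nogap} hold at $h=0$.

In either case, Lemma~\ref{lem:perf} applies with $\frac12hM_0=h^2/(2\Lambda)$. Since $\calE_\alpha\to\calE$ locally uniformly, Algorithm~\ref{algo} comes arbitrarily close to $\mathrm{OPT}(\Lambda)$. Lemma~\ref{lem:upper} is the matching upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
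The preceding argument also applies to $\Lambda=0$, with $h=0$ and $\mathrm{OPT}(0):=\calE(0)$. This number is positive, as one sees by choosing the phases greedily one at a time, and $\mathrm{OPT}(\Lambda)\geq\calE(0)$. So for each $\Lambda\geq0$ there are parameters for which Algorithm~\ref{algo} has relative error at most $\varepsilon/2$.

The same parameters give error at most $\varepsilon$ on a neighborhood of $\Lambda$. Indeed, changing $\Lambda$ to $\Lambda'$ changes $Y$ by $|\Lambda'-\Lambda|$ in operator norm. The leading eigenvector, when it is used, is protected by a spectral gap, and the other steps are Lipschitz. Hence $\max H$, $H(m)$ and $\|x-m\|/\sqrt n$ all change by $O(|\Lambda'-\Lambda|)+o(1)$. For the same reason, we may form $Y$ with $\|C\|_{\mathrm F}/n$ in place of $\sigma$: their ratio tends to one when $\Lambda$ is bounded.

For large $\Lambda$, use the leading eigenvector of $C$, projected to $\Cn_1$. Up to phase, it lies within $8\sigma\opnorm W/\sqrt n$ of $z$~\cite[\S2]{Bou}. Its relative error is thus at most $\varepsilon$ once $\Lambda\geq\Lambda_0(\varepsilon)$, and $O(\log n)$ power iterations suffice.

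Cover $[0,\Lambda_0]$ by finitely many of the neighborhoods above. Run the corresponding algorithms and the eigenvector method, and return the output with the largest value of $f$.
\end{proof}

\begin{remark}
For all but countably many fixed $\lambda$, the output also has the estimation error of the MLE, in the limit $n\to\infty$ and then $\varepsilon\to0$. If $H(x)\geq\mathrm{OPT}(\Lambda)-\varepsilon$, then Lemma~\ref{lem:upper} gives, for each fixed $\Lambda'\geq0$,
\[
\mathrm{OPT}(\Lambda')\geq\mathrm{OPT}(\Lambda)-\varepsilon+\tfrac12(\Lambda'-\Lambda)|z^*x/n|^2-o(1).
\]
This determines the limit of $|z^*x|/n$ wherever the convex function $\mathrm{OPT}$ is differentiable.
\end{remark}

\section{Perspectives and conclusions}

Under Gaussian noise, there is no noise level at which~\eqref{eq:P} becomes hard to approximate. Near-optimal points can be found in almost the time needed to read the data.

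The result has limits. It concerns a fixed relative accuracy, and it does not produce the exact maximizer. The guarantee is probabilistic: the algorithm returns no certificate for the instance at hand. We have also not tracked how the running time depends on $\varepsilon$.

Two questions seem natural. The first is how much the plain power method of~\cite{Bou} loses against $\mathrm{OPT}(\Lambda)$ when $\lambda$ is bounded. The second is whether Theorem~\ref{thm:main} holds for synchronization of rotations in higher dimension. There, $\Phi$ depends on several singular values, and the one-variable analysis of Section~\ref{sec:gap} would need a substitute.

\appendix

\section{Decay at infinity}\label{app:decay}

\begin{lemma}\label{lem:decay}
Let $\langle y\rangle=1+|y|$ and fix $\alpha$. For each $l\geq0$, uniformly in $t$ and $\gamma\in\calG_\alpha$,
\[
\nabla^{l+1}\Phi=O(\langle y\rangle^{-l}),\qquad\nabla^l(1-|\nabla\Phi|^2)=O(\langle y\rangle^{-2-l}).
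\]
In particular, the $l$th derivatives of $c$, $\omega$ and $\chi$ are $O((1+r)^{-3-l})$.
\end{lemma}
\begin{proof}
A diffusion with bounded drift, started at $y$ and run for time at most one, satisfies $\E\langle X\rangle^{-a}\asymp\langle y\rangle^{-a}$. By It\^o's formula and Gronwall's inequality, a bounded tensor $S$ is therefore $O(\langle y\rangle^{-a})$ if its terminal value is, and if $|\calL S|=O(|S|+\langle y\rangle^{-a})$.

The tensor $\calL\nabla^{l+1}\Phi$ is a sum of products of two derivatives of $\Phi$, whose orders are at least two and add up to $l+3$. Products containing $\nabla^{l+1}\Phi$ have a bounded cofactor. The others are $O(\langle y\rangle^{-l-1})$ by induction. This proves the first estimate.

The function $S=1-|\nabla\Phi|^2$ satisfies $\calL S=-|\nabla^2\Phi|^2$ and has terminal value $\alpha^2/g^2$. After $l$ differentiations, the extra terms are products of $\nabla^{i+1}\Phi$ and $\nabla^{l-i+1}S$, for $1\leq i\leq l$. The same induction gives the second estimate. The bound on $c$ follows from $u=\sqrt{1-S}$ for large $r$, and the bounds on $\omega$ and $\chi$ follow from the first estimate.
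\end{proof}

\section{Proof of Lemma~\ref{lem:field}}\label{app:field}

There is nothing to prove for $h=0$. For $h>0$, let $a=h^2/2$ and $\tau=1-t$. Let $y,y'$ be jointly Gaussian, each with law $N(h,\mathrm{Id})$, and with cross-covariance $t\,\mathrm{Id}$. Set $\Gamma_0(t)=\E[y\cdot y'/(|y||y'|)]$. We first show that, for $0<t<1$,
\begin{align}
\Gamma_0(t)\leq t\quad\Longrightarrow\quad(a-t)\tau\leq0.0244\,t^2.\label{eq:RS}
\end{align}

The vectors $y+y'$ and $y-y'$ are independent. The ratio $V=|y-y'|^2/|y+y'|^2$ has tail
\[
\pi(v)=\Pr(V>v)=\E e^{-v|y+y'|^2/(4\tau)}=be^{-a'(1-b)},
\]
where $\iota=\tau/(1+t)$, $b=\iota/(\iota+v)$ and $a'=a(1+\iota)$. Given $V=v$, the mean cosine between $y$ and $y'$ is
\[
\phi(v)=\frac1{2\pi}\int_0^{2\pi}\frac{1-v}{|1-ve^{\mathrm i\vartheta}|}\,d\vartheta.
\]
We have $\phi(1/v)=-\phi(v)$, and $\phi(v)\geq1-v$ for $v<1$ by subharmonicity. The density of $\log V$ is $b(1-b)(1+a'b)e^{-a'(1-b)}$. It is larger at $v<1$ than at $1/v$, because both $b$ and $b(1-b)$ are. Hence $\Pi(v)=1-\pi(v)-\pi(1/v)$ increases on $(0,1)$, and
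\[
\Gamma_0(t)=\int_0^1\phi\,d\Pi\geq\int_0^1(1-v)\,d\Pi=1-\int_0^1\big(\pi(v)+\pi(1/v)\big)\,dv.
\]
In the first term, substitute $\vartheta=(1+\iota)(1-b)$ and use $e^{-a\vartheta}\leq e^{-a}+(1-e^{-a})(1-\vartheta)$. In the second, bound the exponential by $e^{-a}$. This gives
\begin{align*}
\int_0^1\pi(v)\,dv&=\frac\tau2\int_0^1\frac{e^{-a\vartheta}\,d\vartheta}{1-\frac{1+t}2\vartheta}\leq\frac\tau2\big(1-e^{-a}+e^{-a}L_1(t)\big),\\
\int_0^1\pi(1/v)\,dv&\leq\frac\tau2e^{-a}L_2(t),
\end{align*}
where
\[
L_1(t)=\int_0^1\frac{d\vartheta}{1-\frac{1+t}2\vartheta}=\frac{\log(2/\tau)}{1-\tau/2},\qquad L_2(t)=\int_0^1\frac{2v\,dv}{1+t+\tau v}.
\]
Thus $\Gamma_0(t)\leq t$ implies $e^a\leq L(t):=L_1(t)+L_2(t)-1$.

Both $L_1$ and $L_2$ are convex, and the chord of $L_2$ gives $L_2\leq0.5+0.114\,\tau$. We find $L(0)=1$, $L(0.6)<1.6$ and $L(0.8)<2.1$. By convexity, $L$ lies below the tangent of $e^t$ at $0$ on $[0,0.6]$, and below its tangent at $0.6$ on $[0.6,0.8]$. So $a\leq t$ if $t\leq0.8$.

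If $\tau\leq0.2$, then $L(t)\leq\log(2/\tau)-0.22$. Hence $a\leq\log3-1+L(t)/3\leq0.26+\frac13\log(1/\tau)$, and
\[
(a-t)\tau\leq\tau\big(\tau-0.74+\tfrac13\log(1/\tau)\big).
\]
The right-hand side is concave on $(0,\frac16]$, where its tangent at $\tau=0.056$ bounds it by $0.0156$. On $[\frac16,0.2]$ it is convex, and it is negative at $0.2$. As $t^2\geq0.64$, this proves~\eqref{eq:RS}.

Now take any sequence of minimizers with $\alpha\to0$, $h\to h_\infty\in\mathcal K$ and $q_0\to t_\infty$. The equation for $p$ in~\eqref{eq:system} is the heat equation in $\R^4$ with source $\gamma pc\geq0$. So $u$ is at least its value for $\gamma\equiv0$. Since $X_{q_0}$ has law $N(h,q_0\,\mathrm{Id})$,
\[
q_0=\Gamma(q_0)\geq\E[\nabla g_\alpha(y)\cdot\nabla g_\alpha(y')],
\]
with $y,y'$ as above for $t=q_0$. In the limit, $t_\infty\geq\Gamma_0(t_\infty)$ at the field $h_\infty$. As $\Gamma_0(0)>0$, we have $t_\infty>0$. By~\eqref{eq:RS}, or trivially if $t_\infty=1$, the quantity $(a-t)_+(1-t+\alpha^2)/t^2$ at $t=q_0$ has a limit of at most $0.0244<\frac1{40}$. This quantity is nonincreasing in $t$, so the lemma follows by compactness.\qed

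\section{Proof of Lemma~\ref{lem:algebra}}\label{app:algebra}

\emph{Part (a).} Write $k=k_0-\delta$ and $\eta=1+s+e$. Here $k_0=3-1.5s-1.5s^2$ and $\delta\geq-0.002$. Expanding gives the identity
\[
Q-\dot\varphi-(\eta s+w)\varphi=(j-T)^2+a_0+a_1\delta+a_2e+a_3\delta^2+a_4\delta e+(a_5+6s\xi^2\delta)e^2,
\]
where, with exact decimal coefficients,
\begin{align*}
a_0&=1-5.29s+34.7s^2-87.95s^3+65.86s^4+34.58s^5-53.16s^6+12.84s^7+2.88s^8,\\
a_1&=-1.5-8.02s+2.84s^2+82.52s^3-69.04s^4+6.64s^5+1.92s^6,\\
a_2&=-1+9.89s-43.65s^2+92.3s^3-77.48s^4-1.56s^5+15.12s^6+2.88s^7,\\
a_3&=8+24s-24s^2,\\
a_4&=3.5+3.72s-19.44s^2-1.36s^3+8.16s^4+1.92s^5,\\
a_5&=3-3.5s+24.5s^2-15s^3-12s^4+9s^5.
\end{align*}
Part (b) will also use
\[
a_6=s(\xi k_0^2+\xi+2)=12s-19s^2+2.25s^3+11.25s^4-2.25s^5-2.25s^6.
\]
The table lists, to within $0.01$, the coefficients of these polynomials in the Bernstein basis $\binom8iv^i(1-v)^{8-i}$. The upper block has $v=2s$ and covers $[0,\frac12]$. The lower block has $v=2s-1$ and covers $[\frac12,1]$.
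\[
\begin{array}{c|rrrrrrrrr}
i&0&1&2&3&4&5&6&7&8\\\hline
a_0&1.00&0.67&0.65&0.74&0.81&0.80&0.71&0.59&0.51\\
a_1&-1.50&-2.00&-2.48&-2.74&-2.68&-2.22&-1.34&-0.10&1.44\\
a_2&-1.00&-0.38&-0.15&-0.11&-0.11&-0.09&-0.05&-0.02&-0.06\\
a_4&3.50&3.73&3.79&3.67&3.38&2.93&2.35&1.65&0.90\\
a_5&3.00&2.78&2.78&2.97&3.29&3.71&4.17&4.62&5.03\\
a_6&0.00&0.75&1.33&1.75&2.01&2.15&2.20&2.18&2.13\\\hline
a_0&0.51&0.44&0.41&0.48&0.75&1.31&2.22&3.55&5.46\\
a_1&1.44&2.98&4.81&6.87&9.02&11.14&13.02&14.50&15.36\\
a_2&-0.06&-0.10&-0.20&-0.42&-0.82&-1.43&-2.22&-3.04&-3.50\\
a_4&0.90&0.15&-0.67&-1.50&-2.29&-2.98&-3.48&-3.69&-3.50\\
a_5&5.03&5.44&5.81&6.10&6.28&6.34&6.29&6.16&6.00\\
a_6&2.13&2.08&1.99&1.91&1.85&1.83&1.87&1.94&2.00
\end{array}
\]
At each $s$, the vector of values is a convex combination of the columns of one block. Since $a_0-a_2^2/4$ is concave in $(a_0,a_2)$, we obtain on $[0,1]$
\[
a_0-a_2^2/4\geq0.38,\quad-2.8\leq a_1\leq16,\quad|a_4|\leq3.9,\quad a_5\geq2.75,\quad a_6\leq2.21.
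\]
Also, $a_3\geq8$ and $6s\xi^2\delta\geq-0.002$. Because $3.9^2<4\cdot2.4\cdot1.7$, the three quadratic terms add up to at least $5.6\delta^2+e^2$. Then $a_1\delta+5.6\delta^2\geq-0.35$ and $a_0+a_2e+e^2\geq0.38$. This proves (a).

\medskip
\emph{Part (b).} Let $S=s(\xi k^2+\xi+2)$. If $Q\leq0$, then
\begin{align}
6(k-2)^2+9-12S\eta+6\eta^2\leq0,\qquad\text{and so}\qquad6(k-2)^2+9\leq6S^2.\label{eq:disc}
\end{align}
For $-1<k\leq0$ we would have $S\leq2$, which contradicts~\eqref{eq:disc}. Thus $0<k\leq k_0+0.002$ and $S\leq a_6+0.004\leq2.22$. By~\eqref{eq:disc}, $0.36\leq\eta\leq4.1$. Also $\sqrt{1.5}\leq S\leq12.02s$, so $s\geq0.1$.

Suppose $\xi\leq0.1$. Then $k\leq\frac92\xi$ gives $12S\leq24-9\xi$ and $6(k-2)^2+9\geq33-108\xi+121.5\xi^2$. Inequality~\eqref{eq:disc} becomes $216-2160\xi+2835\xi^2\leq0$, which is false. Hence $\xi>0.1$.

The function $\varphi$ is affine in $k$ and in $\eta$ separately. It therefore suffices to check that it is positive at the four corners of $[0,k_0+0.002]\times[0.36,4.1]$. At $k=0$,
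\[
\varphi\geq-2.75+35.25s-44s^2+15s^3.
\]
On $[0.1,1]$ this cubic first increases and then decreases, and it is positive at both ends. At $k=k_0$ we have
\begin{align*}
\varphi(\tfrac12+v,k_0,0.36)&=0.1875-2.02v+24.22v^2-6.24v^3-15.24v^4,\\
\varphi(\tfrac34+v,k_0,4.1)&=0.148046875+0.4875v+76.9375v^2-88.8v^3-48.9v^4.
\end{align*}
For $s\in[0,1]$, the first is at least $0.1875-2.02|v|+17v^2>0.12$, and the second is at least $0.148-0.49|v|+50v^2>0.14$. Raising $k$ by $0.002$ changes $\varphi$ by $0.004\,T\geq-0.013$. Hence $\varphi>0$.\qed

\end{document}
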